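\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Ruleset}[Theorem]{Ruleset}
\newtheorem{Open}{Open}

\newcommand{\fc}{\textsc{flag coloring}}
\newcommand{\Pclass}{\mathcal{P}}
\newcommand{\Nclass}{\mathcal{N}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Even}{\mathrm{Even}}
\newcommand{\Odd}{\mathrm{Odd}}

\begin{document}

\title{Star-spangled parity and primality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the stars on a flag can be counted modulo two in the game \fc. Fix a colored graph and attach varying numbers of stars (pendant vertices) at $k$ places, using one star color at each place. For $k\le 2$ the value depends only on the parities of the counts and on comparisons of the counts and their difference with finitely many constants. For $k=3$ there is a two-colored graph on which the second player wins with $n$ stars at each place exactly when $n$ is prime. For another fixed graph the outcome is EXPTIME-complete when $n$ is given in binary, and whether a given graph has eventually periodic outcomes is undecidable. The graphs we construct are not planar.
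\end{abstract}

\section{Introduction}\label{sec:intro}

In this section we recall the game \fc\ and ask how a position depends on the numbers of stars in its fields. In Sect.~\ref{sec:results} we characterize the possible sets of losing star counts, and prove that with one or two fields a finite table determines every value. We apply this to real flags in Sect.~\ref{sec:flags}. In Sect.~\ref{sec:complexity} we show that, on general two-colored graphs, three fields suffice to simulate Turing machines. Sect.~\ref{sec:conclusion} lists some open questions, and the two longest proofs are in the appendix.

We consider \emph{impartial} games, in which both players have the same moves, under \emph{normal play}, in which a player unable to move loses. The positions one move away from a given position are its \emph{options}. Its \emph{value} is the nimber $\ast j$, where $j$ is the least non-negative integer such that no option has value $\ast j$. Positions of value $0$ are second-player wins and form the class $\Pclass$; all others form $\Nclass$. We write $G=G'$ when two positions have the same value. See \cite{WW} for background.

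Flood filling has been studied at length as a puzzle \cite{CJMS,MS}. Burke and Tennenhouse \cite{BT} made it into an impartial game, and studied its complexity and its values on several families of graphs. Their tables eventually repeat with period two in the number of pendant vertices, and their argument for the flag of the United States answers each star with another. Stars cannot always be cancelled in pairs, however: their brooms $B_{2,2}$ and $B_{4,2}$ have values $\ast 3$ and $\ast 2$. We determine how far counting modulo two can be trusted.

We know of no earlier work on this question for \fc. The closest results concern other games. Dailly, Moncel and Parreau \cite{DMP} prove periodicity results for connected subtraction games on graphs. Larsson, Saha and Yokoo \cite{LSY} prove that each row and column of a finite two-dimensional subtraction game is eventually periodic. Fink \cite{Fink} and Larsson and W\"astlund \cite{LW} show that games on vectors of heap sizes support universal computation, and Gurvich and Vyalyi \cite{GV} obtain EXPTIME-completeness for such games. We borrow from \cite{Fink,LW} the idea of laying out a cellular automaton as a periodic circuit of positions. Those papers choose the move vectors to serve as wires. Here the rules are fixed, and all but a bounded number of the moves in any play remove a single star.

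\begin{Ruleset}[\cite{BT}]
A position of \fc\ is a connected, properly colored simple graph. To move, give a vertex $v$ the color of one of its neighbors, and contract $v$ with all of its neighbors of that color.
\end{Ruleset}

A \emph{design with $k$ fields} is a position $G$ together with pairs $(f_1,c_1),\dots,(f_k,c_k)$, its \emph{fields}, where $f_i$ is a vertex and $c_i$ is a color other than that of $f_i$. Repeated vertices and repeated pairs are allowed. Let $\NN=\{0,1,\dots\}$. For $p\in\NN^k$, the position $G(p)$ is obtained by attaching $p_i$ new pendants of color $c_i$ to $f_i$. These are the \emph{stars}. To avoid confusion we always write $K_{1,m}$ for a star graph. A design is \emph{two-colored} if it uses two colors in all, including those of its stars.

We write $e_i$ for the unit vectors and $|p|$ for the sum of the coordinates of $p$. The sets $\Even$ and $\Odd$ consist of the points with $|p|$ even and odd, and $S^c=\NN^k\setminus S$.

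\section{Results}\label{sec:results}

We begin with a single field. The argument is the familiar one by which genus sequences of mis\`ere games eventually alternate \cite{WW}.

\begin{Theorem}\label{thm:one}
If $G$ is a design with $m$ vertices and one field, then $G(n+2)=G(n)$ for all $n\ge 2m-1$.
\end{Theorem}
\begin{proof}
We use induction on $m$. For $m=1$ the positions $K_{1,n}$ have values $0,\ast,\ast2,\ast,\ast2,\dots$ \cite[Theorem 2.1]{BT}.

Let $m\ge2$ and $\theta=2m-3$. The same moves on vertices of $G$ are available for every $n\ge1$. The move that absorbs the stars has a result independent of $n$. Each of the others gives $G'(n)$ for a design $G'$ with fewer vertices. So the set $A(n)$ of values of these options has period two from $\theta$ on.

Let $a(n)<a'(n)$ be the two smallest values missing from $A(n)$, and let $g(n)$ be the value of $G(n)$. Then $g(n)=a'(n)$ if $g(n-1)=a(n)$, and $g(n)=a(n)$ otherwise. If $a(\theta)=a(\theta+1)$, these two cases alternate from $\theta$ on, and we are done. If not, some $n\in\{\theta+1,\theta+2\}$ has $a(n)<a(n-1)\le g(n-1)$. Then $g(n)=a(n)$, and likewise $g(n+2)=a(n+2)=g(n)$. The recursion extends this equality to all larger $n$.
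\end{proof}

For several fields we use an auxiliary game. Given $F\subseteq\NN^k$, a token sits on a point outside $F$, and a move lowers one coordinate by one without entering $F$. Let $K(F)$ be the set of $\Pclass$-positions of this game, so that
\[
p\in K(F)\iff p\notin F\ \text{ and }\ p-e_i\notin K(F)\text{ for all }i.
\]
Call a set \emph{independent} if no two of its points differ by a unit vector. Every $K(F)$ is independent, and $K(S^c)=S$ for every independent $S$.

The \emph{constructible} subsets of $\NN^k$ form the smallest family that contains the sets $\{p_i\text{ odd}\}$ and $\{p_i=0\}$ and is closed under finite unions, complements and $K$.

\begin{Lemma}\label{lem:basic}
The following sets are constructible.
\begin{itemize}
\item[(a)] $S\times\NN$, if $S$ is constructible.
\item[(b)] $S+q$, if $S$ is constructible and $q\in\NN^k$. Hence so is every finite set.
\item[(c)] $\{p_i-\sum_{j\in J}p_j\ge c\}$, for any integer $c$ and nonempty $J$ with $i\notin J$.
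\end{itemize}
\end{Lemma}
\begin{proof}
(a) Induct on the construction of $S$. Only $K$ needs comment. Forbidding one parity of the new coordinate freezes it, so
\[
K(F)\times\NN=\bigcup_{a=0,1}K\bigl((F\times\NN)\cup\{p_{k+1}\equiv a \bmod 2\}\bigr).
\]

(b) We may take $q=e_i$, and we induct again, using
\[
S^c+e_i=\{p_i\ne0\}\setminus(S+e_i),\qquad K(F)+e_i=K\bigl((F+e_i)\cup\{p_i=0\}\bigr).
\]
The only base case needing work is $\{p_i=1\}$. The set
\[
R=K(\{p_i\text{ even},\ p_i\ne0\})
\]
agrees with $\Even$ where $p_i\le1$, and with $\Odd$ where $p_i\ge3$ is odd. So $\{p_i=1\}$ is the part of $\{p_i\text{ odd}\}$ on which $R$ agrees with $\Even$.

(c) By (a) we may assume that $J$ contains every index but $i$. Let $\alpha=p_i-\sum_{j\in J}p_j$, and let $R$ be the set where $\alpha\in\{2,4,\dots\}\cup\{-1,-3,\dots\}$. We claim that $R=K(\{0,e_i\})$.

The set $R$ is independent and avoids $0$ and $e_i$. From any other point outside $R$, lower $p_i$ if $\alpha\in\{0,3,5,\dots\}$, and lower a positive $p_j$ with $j\in J$ if $\alpha\in\{1,-2,-4,\dots\}$. This move exists and lands in $R$, which proves the claim.

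Now $\{\alpha\ge1\}$ is the set on which $R$ agrees with $\{\alpha\text{ even}\}$. The other thresholds follow from (b), since for $c\ge1$
\[
\{\alpha\ge c+1\}=\{\alpha\ge c\}+e_i,\qquad \{\alpha\le -c\}=\bigcup_{j\in J}\bigl(\{\alpha\le 1-c\}+e_j\bigr).\qedhere
\]
\end{proof}

These sets describe exactly what star counts can do.

\begin{Theorem}\label{thm:char}
Let $k\ge1$.
\begin{itemize}
\item[(a)] For any design $G$ with $k$ fields and any number of colors, $G(p)$ takes finitely many values, and each set $V_j=\{p: G(p)=\ast j\}$ is independent and constructible.
\item[(b)] Every independent constructible subset of $\NN^k$ equals $\{p:G(p)\in\Pclass\}$ for some two-colored design $G$ with $k$ fields.
\end{itemize}
\end{Theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:design}. For (a), induct on the number of vertices of $G$ plus the number of fields. A design without fields has a constant value.

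A move on a star takes $G(p)$ to $G(p-e_i)$. Any other move gives a vertex $v$ of $G$ a color $c$. It is legal when $v$ has a neighbor of color $c$ in $G$, or when $p_i>0$ for some field $(f_i,c_i)=(v,c)$. This is a constructible condition on $p$, and only finitely many pairs $(v,c)$ ever satisfy it. In particular the number of distinct options is bounded, and so are the values.

The move $(v,c)$ leads to a position of a smaller design, obtained by recoloring, contracting, and discarding any fields equal to $(v,c)$. By induction and Lemma~\ref{lem:basic}(a), the set $F_j$ of points at which such a move reaches the value $\ast j$ is constructible. Finally,
\[
V_j=K(F_j\cup V_0\cup\dots\cup V_{j-1}).\qedhere
\]
\end{proof}

So extra colors give no new sets of losing star counts. The theorem also shows that parity is not enough for two fields. By the proof of Lemma~\ref{lem:basic}(c), some design has $G(x,y)\in\Pclass$ exactly when $x-y$ is positive and even, or negative and odd. On that design a player must know which field has more stars, however large the counts are. We now show that nothing worse happens.

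Call a function $g$ on $\NN^2$ \emph{tabular} if there is a \emph{threshold} $T\ge1$ such that
\begin{align}
g(x+2,y)&=g(x,y) &&\text{when } x\ge y+T, \label{eq:H}\\
g(x,y+2)&=g(x,y) &&\text{when } y\ge x+T, \label{eq:V}\\
g(x+2,y+2)&=g(x,y) &&\text{when } x,y\ge T. \label{eq:D}
\end{align}
Equivalently, $g(x,y)$ depends only on the parities of $x$ and $y$, on $\min(x,y,T)$, and on $x-y$ truncated to $[-T,T]$. Such a function is determined by its table for $x,y\le 2T+2$. A set is tabular if its indicator function is.

The proof of the next lemma uses the fact that disjoint paths in the plane cannot cross. It is a discrete relative of the counting of sign changes in tridiagonal differential systems \cite{Smillie}.

\begin{Lemma}\label{lem:plane}
If $F\subseteq\NN^2$ is tabular, then so is $K(F)$.
\end{Lemma}
\begin{proof}
Let $T$ be a threshold for $F$, and let $\chi$ be the indicator of $K(F)$.

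We first show by induction on $y$ that row $y$ of $\chi$ has period two from $x=y+T+1$ on. Call $x$ \emph{blocked} if $(x,y)\in F$ or $(x,y-1)\in K(F)$. This property has period two from $\theta=y+T$ on. For $x\ge1$ we have $\chi(x,y)=0$ if $x$ is blocked, and $\chi(x,y)=1-\chi(x-1,y)$ otherwise. If neither $\theta$ nor $\theta+1$ is blocked, the row alternates from $\theta$ on. If $x\in\{\theta,\theta+1\}$ is blocked, then $\chi(x,y)=\chi(x+2,y)=0$, and the row has period two from $x$ on. This proves \eqref{eq:H} with threshold $T+1$, and \eqref{eq:V} is symmetric.

For \eqref{eq:D}, put $\tau=(2,2)$ and $C=T+3$. Define the \emph{sign} of $q=(x,y)$ to be
\[
(-1)^{x+y}\bigl(\chi(q+\tau)-\chi(q)\bigr),
\]
and let $U$ be the set of points of nonzero sign. We need three facts.
\begin{itemize}
\item[(i)] Adjacent points $q,q'$ of $U$ have the same sign. Otherwise the independent set $K(F)$ would contain both of $q,q'$ or both of $q+\tau,q'+\tau$.
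\item[(ii)] If $q\in U$ and $x,y\ge T$, then $q-e_1$ or $q-e_2$ is in $U$. This follows from the recursion for $\chi$, as $q\in F$ if and only if $q+\tau\in F$.
\item[(iii)] If $x-y\ge C$, then $q-2e_1$ has the same sign as $q$, by \eqref{eq:H}. If $y-x\ge C$, the same holds for $q-2e_2$.
\end{itemize}
Let $\Sigma$ be the strip $-C\le x-y\le C$. By (iii), every point of $U$ can be moved into $U\cap\Sigma$ without changing its smaller coordinate. So it suffices to show that $U\cap\Sigma$ is finite. Suppose it is not.

From each point of $U\cap\Sigma$ we draw a descending lattice path in $\Sigma$, continuing while both coordinates are at least $T$. If $x-y=C$, take a double step to $q-2e_1$. If $x-y=-C$, take a double step to $q-2e_2$. Otherwise take a single step given by (ii). Apart from the midpoints of double steps, all points of the path have the same nonzero sign.

Paths of opposite signs are disjoint. Indeed, a common point must be a midpoint on at least one of them. If it is a midpoint on only one, then (i) fails. If it is a midpoint on both, the two double steps coincide, since a midpoint determines its double step. Their ends would then have both signs.

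Let $d\in[-C,C]$ be the largest number such that the diagonal $x-y=d$ meets $U$ infinitely often. Call $x+y$ the \emph{level} of a point. Choose $t$ so large that points of $\Sigma$ of level at least $t$ have $x,y\ge T$, and points of $U\cap\Sigma$ of level at least $t-1$ have $x-y\le d$.

The diagonal $x-y=d$ consists of two orbits of $\tau$. Along each, the nonzero signs alternate, because $\chi$ takes only two values. We can therefore choose $q_1,q_2,\dots\in U$ on this diagonal with alternating signs and with $t\le|q_1|<|q_2|<\cdots$.

For $t\le s\le|q_j|$, let $d_j(s)$ be the value of $x-y$ where the path from $q_j$ has level $s$. Then $d_j(s)\le d$. This also holds at a midpoint, whose value lies between those of its neighbors on the path. By disjointness, $d_j(s)-d_{j+1}(s)$ is never zero, so it is positive at $s=|q_j|$. It is even and changes by at most two per level, so it stays positive. Hence $d_1(t)>d_2(t)>\cdots$, which is impossible in $[-C,C]$.
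\end{proof}

\begin{Theorem}\label{thm:two}
For every design with two fields and any number of colors, the value of $G(x,y)$ is a tabular function. A subset of $\NN^2$ is the set of $\Pclass$-positions of such a design if and only if it is tabular and independent.
\end{Theorem}
\begin{proof}
The tabular sets include the parity and zero tests. They are closed under finite unions and complements, and under $K$ by Lemma~\ref{lem:plane}. So every constructible subset of $\NN^2$ is tabular. Conversely, a tabular set is a Boolean combination of parity conditions and conditions $x\ge c$, $y\ge c$, $x-y\ge c$, so it is constructible by Lemma~\ref{lem:basic}. Now apply Theorem~\ref{thm:char}.
\end{proof}

\section{Real flag values}\label{sec:flags}

The graph of the flag of the United States in \cite{BT} has fourteen vertices besides its stars. By Theorem~\ref{thm:one}, its value depends only on the parity of the number of stars once there are at least $27$. The $48$-star and $50$-star flags therefore have the same value, and a fifty-first star would restore the value of the $49$-star flag.

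The graph of the flag of the Azores in \cite{BT} has yellow pendants on both its large blue region and its large white region. If these two counts vary, Theorem~\ref{thm:two} shows that one finite table gives all the values. The yellow pendants on the red border of the shield form a third field. The next section shows that no general theorem of this kind covers three fields on arbitrary graphs.

\section{Computational Complexity}\label{sec:complexity}

By Theorem~\ref{thm:char}(b), it is enough to build complicated constructible subsets of $\NN^3$. Our first task is to obtain a modulus larger than two.

\begin{Lemma}\label{lem:walk}
Let $Z,E_1,E_2,E_3\subseteq(2\NN)^3$ be constructible. Then so is the set $W$ of points reachable from $Z$ by steps $p\to p+2e_i$ with $p\in E_i$.
\end{Lemma}
\begin{proof}
Let $A=((2\NN)^3\setminus Z)\cup\bigcup_i(E_i+e_i)$ and $R=K(A^c)$. No point of $A$ has two odd coordinates. So for $p\in E_i$ we have $p+e_i\in R$ if and only if $p\notin R$. Hence a point $q\in(2\NN)^3$ lies outside $R$ exactly when $q\in Z$ or $q-2e_i\in E_i\setminus R$ for some $i$. By induction on $|q|$, we get $W=(2\NN)^3\setminus R$.
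\end{proof}

Let $H=\{a\in\NN^3:\max_i a_i\le2\min_i a_i\}$.

\begin{Lemma}\label{lem:cone}
If $M$ is a positive multiple of $4$, then $MH$ is constructible. So is $\{Ma:a\in H,\ a\equiv r \bmod 6\}$ for each $r\in\NN^3$.
\end{Lemma}
\begin{proof}
Write $M=2m$, $\alpha=x-y-z$ and $\beta=y-z$. Within $(2\NN)^3$, let
\begin{align*}
E_1&=\{\beta=0,\ 0\le\alpha<2m\},\\
E_2&=\{\alpha+\beta=2m,\ 0\le\beta<m\},\\
E_3&=\{\alpha=\beta,\ 0<\beta\le m\}.
\end{align*}
These sets are disjoint. Each involves finitely many pairs $(\alpha,\beta)$, so each is constructible by Lemma~\ref{lem:basic}(c).

The walk of Lemma~\ref{lem:walk} from the origin raises $x$ by $2m$, then $y$ by $m$, then $z$ by $m$, and repeats. Its points with $\alpha=\beta=0$ are the multiples of $(2m,m,m)$. From these, walk freely in the $y$ and $z$ directions. We obtain the points of $(2\NN)^3$ with $M\mid x$ and $y,z\ge x/2$. The intersection of this set with its images under permutations of the coordinates is $MH$.

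By Gordan's lemma, the lattice points of a rational polyhedral cone form a finitely generated monoid. Reducing coefficients modulo $6$ gives $H=H_0+6H$ for a finite $H_0\subseteq H$. The second set is thus the union of the translates $Ma+6MH$ over $a\in H_0$ with $a\equiv r$.
\end{proof}

Let $u_1=(2,1,1)$, $u_2=(1,2,1)$ and $u_3=(1,1,2)$. An \emph{automaton} consists of a finite set $Q$ of states, a blank state $\#\in Q$, a start state $q_0\in Q$, and a rule $\varphi:Q^3\to Q$. Its \emph{pattern} $\sigma:\mathbb Z^3\to Q$ is blank outside $H$, has $\sigma(0)=q_0$, and satisfies
\[
\sigma(a)=\varphi\bigl(\sigma(a-u_1),\sigma(a-u_2),\sigma(a-u_3)\bigr)\qquad(a\in H\setminus\{0\}).
\]

\begin{Lemma}\label{lem:automaton}
For any automaton, any $q\in Q$, and any multiple $M$ of $4$ with $M\ge3000|Q|^3$, the set
\[
\{Ma+(3M,3M,3M):a\in H,\ \sigma(a)=q\}
\]
is constructible.
\end{Lemma}

The proof draws a circuit in $\NN^3$ and is given in Appendix~\ref{app:circuit}.

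Our Turing machines are deterministic and have one two-way infinite tape. The input $n$ is written in binary on squares $0,1,\dots$, least significant digit first, with the head on square $0$. Note that a running time of $o(n)$ may be exponential in the length of the input.

\begin{Theorem}\label{thm:three}
Let $S\subseteq\NN$ be decided by a Turing machine that takes $o(n)$ steps on input $n$. Then there is a two-colored design $G$ with three fields such that, for every $n\in\NN$,
\[
G(n,n,n)\in\Pclass\iff n\in S.
\]
\end{Theorem}
\begin{proof}
The set $\{(n,n,n):n\in S\}$ is independent, so by Theorem~\ref{thm:char}(b) it suffices to construct it. Let $4M=2^b$, with $b\ge4$ to be chosen. We treat each residue $r\in[0,2^b)$ separately.

Let $T_r$ be the machine that writes the $b$ binary digits of $r$ to the left of its input and then runs the machine for $S$. It has $b+O(1)$ states. On input $l+1$ it decides whether $2^b(l+1)+r\in S$.

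We build an automaton that runs $T_r$ on all these inputs at once. Its start state is not blank, and its rule returns a blank exactly when all three arguments are blank. Its non-blank cells are then the points
\[
[i,j,l]=iu_1+ju_2+lu_3\qquad(i,j,l\in\NN).
\]
As the $u_i$ are linearly independent, the rule can tell which of $i,j,l$ are zero.

The state of $[i,j,l]$ records the contents of squares $i-j-2$, $i-j-1$ and $i-j$ after $j$ steps on input $l+1$. The contents of a square include the machine's state if the head is there, and a halted configuration stays unchanged. The cell also holds a carry bit and an answer bit. All of these are computed locally.
\begin{itemize}
\item The first two squares are copied from $[i-1,j,l]$. They are empty if $i=0$.
\item If $j>0$, the third square is determined by the three squares in $[i,j-1,l]$.
\item If $j=0$, the third square holds digit $i$ of $l+1$. This digit and the carry bit are found by adding an incoming carry to digit $i$ of $l$, which is read from $[i,0,l-1]$ and is empty if $l=0$. The incoming carry is $1$ if $i=0$, and is otherwise read from $[i-1,0,l]$. An empty square stays empty unless a carry reaches it. The head is placed at $i=0$.
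\item The answer bit is set if the cell records an accepting state, or if the bit is set in $[i-1,j,l]$ or $[i,j-1,l]$.
\end{itemize}

There are $O(b^3)$ states, uniformly in $r$. So we can fix $b$ with $M=2^{b-2}\ge3000|Q|^3$ for every $r$. If $T_r$ halts after $t$ steps, its final state is recorded in a cell $[i,t,l]$ with $i\le2t$. Since $t=o(l)$, the answer bit of $[l,l,l]$ is correct for all large $l$.

Apply Lemma~\ref{lem:automaton} to the states whose answer bit is set, intersect with the diagonal $x=y=z$, and translate by $(M+r)(1,1,1)$. The non-blank cells on the diagonal are the cells $[l,l,l]=(4l,4l,4l)$, and such a cell is sent to $(n,n,n)$ with $n=2^b(l+1)+r$. The union over $r$ is therefore a constructible set that differs from the desired one in finitely many points. Lemma~\ref{lem:basic}(b) lets us correct those points.
\end{proof}

\begin{Theorem}\label{thm:consequences}
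The following hold for two-colored designs with three fields.
\begin{itemize}
\item[(a)] For some fixed design, $G(n,n,n)\in\Pclass$ exactly when $n$ is prime.
\item[(b)] For some fixed design, deciding whether $G(n,n,n)\in\Pclass$ is EXPTIME-complete when $n$ is given in binary.
\item[(c)] No algorithm decides, given a design, whether the outcomes of $G(n,n,n)$ are eventually periodic in $n$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Primality can be decided in time polynomial in $\log n$ \cite{AKS}.

(b) Pad an EXPTIME-complete language so that words of length $\ell$ are decided on one tape in $O(2^{\ell/2})$ steps. Read each word as a number by supplying a most significant digit $1$, and apply Theorem~\ref{thm:three}.

(c) Given a machine, let $S$ consist of the numbers $2^t$ such that the machine halts on empty input within $t$ steps. This set is decidable in time polynomial in $\log n$. Every step in the proof of Theorem~\ref{thm:three}, including the constructions in the appendix, is effective except the final correction, which we omit. If the machine never halts, the resulting positions are eventually all in $\Nclass$. If it halts, they are eventually in $\Pclass$ exactly at the powers of two.
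\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

With one field, stars can eventually be counted modulo two. With two fields a player may also have to compare the counts, but a finite table still suffices. With three fields the outcome can encode primality. Our designs are large and far from planar, so they cannot be drawn as ordinary flags. Our periodicity results also concern only pendant vertices, while the tables of \cite{BT} show period two for repeated short paths as well. This leaves the following questions.

\begin{Open}
Is there a planar design with three fields for which the outcomes of $G(n,n,n)$ are not eventually periodic?
\end{Open}

\begin{Open}
Can the threshold in Theorem~\ref{thm:two} be bounded by a polynomial in the number of vertices of the design?
\end{Open}

\begin{Open}
Join two vertices by internally disjoint paths of bounded lengths, all of the same parity, and two-color the result. Is the value determined by the parities of the multiplicities of these lengths once all the multiplicities are large?
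\end{Open}

\appendix
\section{Long Proofs}

\subsection{Proof of Theorem~\ref{thm:char}(b)}\label{app:design}

Our fields will be white vertices with black stars. With two colors a move is determined by its vertex, and we speak of \emph{playing} that vertex. Congruences in this subsection are modulo two.

A black vertex \emph{misses} a white vertex if they are not adjacent. Let $\mu(w)$ be the number of black vertices that miss $w$. A \emph{finisher at $w$} is a black vertex that misses $w$ and no other white vertex. A white vertex is \emph{plain} if it has at least two neighbors and none of them is pendant.

\begin{Lemma}\label{lem:end}
The following hold for two-colored positions.
\begin{itemize}
\item[(a)] An edge with $a\ge0$ pendants at one end and $m\ge1$ at the other is in $\Pclass$ exactly when $a\ge1$ and $a\equiv m$.
\item[(b)] Playing a finisher at a plain vertex $w$ wins exactly when $\mu(w)$ is odd. So a position is in $\Nclass$ if it has finishers at plain vertices $w,w'$ with $\mu(w)\not\equiv\mu(w')$.
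\item[(c)] Suppose there are exactly three white vertices, and they have a common neighbor. If one of them is plain and has a positive even number of finishers, the position is in $\Nclass$.
\end{itemize}
\end{Lemma}
\begin{proof}
Every $K_{1,j}$ with $j\ge1$ is in $\Nclass$. This settles (a) for $a=0$. For $a\ge1$, the only moves that avoid leaving such a graph remove a pendant from an end having at least two. There are $a+m-2$ such moves to be made, which proves (a).

Next consider two white vertices with at least two common neighbors and with $L$ black pendants in total. Every move other than removing a pendant leaves some $K_{1,j}$ with $j\ge1$. So this position is in $\Pclass$ exactly when $L$ is even. The move in (b) leaves such a position with $L=\mu(w)-1$.

In (c), let $w$ be the plain vertex and $L$ the number of black pendants. The vertices that miss $w$ are the pendants and the finishers, so $\mu(w)\equiv L$. If $L$ is odd, a finisher wins. If $L$ is even, playing $w$ wins, since it leaves two white vertices with at least two common neighbors and $L$ pendants.
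\end{proof}

\paragraph{Plans.}
Let $U_{i,\delta}=\{p:p_i\ge1,\ p_i\equiv\delta\}$. A \emph{plan} is a finite rooted tree in which some leaves other than the root are \emph{tests}. A test has a label $(i,\delta,\varepsilon)$ with $1\le i\le k$ and $\delta,\varepsilon\in\{0,1\}$. All other nodes are \emph{ordinary}. Give each node $s$ the set
\[
P(s)=\begin{cases}
\{p:|p|\not\equiv\varepsilon\}\setminus U_{i,\delta}&\text{if $s$ is a test labelled }(i,\delta,\varepsilon),\\[2pt]
K\bigl(\bigcup_{t\text{ child of }s}P(t)\bigr)&\text{if $s$ is ordinary.}
\end{cases}
\]

Consider the finite unions of such sets, over all plans. This family is closed under $K$ and contains $\Even=K(\emptyset)$ and $\Odd=K(\Even)$. It is closed under complements, because $S^c=K(S\cup\Even)\cup K(S\cup\Odd)$. It contains $U_{i,\delta}^c$, the union of the sets of two tests. Hence it contains $\{p_i\text{ odd}\}=U_{i,1}$ and $\{p_i=0\}=(U_{i,0}\cup U_{i,1})^c$, and so every constructible set.

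An independent constructible set $S=K(S^c)$ is therefore the set of the root of some plan. Fix such a plan.

\paragraph{The design.}
A \emph{block} is a set of four white vertices $w_1,\dots,w_4$, indexed cyclically. The white vertices of $G$ are $o,f_0,\dots,f_k$ and the members of the following disjoint blocks:
\begin{itemize}
\item $C_0,\dots,C_k$, and three \emph{spare} blocks $D_1,D_2,D_3$;
\item $J_t$ for every node $t$, and $I_t$ for every node $t$ other than the root.
\end{itemize}
Stars are attached to $f_1,\dots,f_k$ only.

For a node $t$ with parent $s$, let $Y_t=J_s\cup I_t$. If $t$ is a test $(i,\delta,\varepsilon)$, we also put $f_j$ and $C_j$ in $Y_t$ for every $j\ne i$, except that we leave out $j=0$ when $\delta=1$. Let $Z_{\rm root}=\{o\}$ and $Z_t=Z_s\cup Y_t$. The \emph{protected pairs} $(X,B)$ are the pairs $(\{f_j\},C_j)$ for $0\le j\le k$ and the pairs $(Z_t,J_t)$ for ordinary $t$.

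Each node $t$ other than the root has a black \emph{switch}, adjacent exactly to $o$ and $Y_t$. The other black vertices of $G$ are \emph{guards}. We specify each guard by the set of white vertices that it misses.
\begin{itemize}
\item[(G0)] Two guards miss nothing.
\item[(G1)] In each block, $\{w_1,w_2\}$ and $\{w_3,w_4\}$ have one guard each, and $\{w_2,w_3\}$ and $\{w_4,w_1\}$ have two each.
\item[(G2)] For each protected pair $(X,B)$, the set $X\cup\{w_1\}$ has one guard and $X\cup\{w_2\}$ has two, where $w_1,w_2\in B$.
\item[(G3)] For each test $t$, the set $I_t\cup\{w_1\}$ has one guard, where $w_1\in J_t$.
\item[(G4)] For each spare block $D$ and each block vertex $w\notin D$, the set $D\cup\{w\}$ has one or two guards, as decided below.
\end{itemize}

Let $G_s(p)$ be the position obtained from $G(p)$ by playing the switches along the path from the root to $s$. In it, $Z_s$ has become a single white vertex, the \emph{hub}. All guards and stars are still present. Each block is either inside $Z_s$ or disjoint from it, and in the second case we call it \emph{intact}.

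We choose the multiplicities in (G4) to satisfy three conditions.
\begin{itemize}
\item[(P1)] In each block, $\mu(w_j)\not\equiv\mu(w_{j+1})$ for all $j$.
\item[(P2)] For each protected pair $(X,B)$, an even number of switches and guards are adjacent to $X$ and miss $w_1\in B$. If $X=Z_t$, the count is made in $G_t$.
\item[(P3)] For each test $t$ labelled $(i,\delta,\varepsilon)$, the vertex $w_1\in J_t$ has $\mu(w_1)\not\equiv\varepsilon$ in $G_t(0)$.
\end{itemize}
Stars and switches treat the vertices of a block alike, so (P1) carries over to the intact blocks of every $G_s(p)$. A switch adjacent to $f_j$ is adjacent to $C_j$. So for $X=\{f_j\}$, condition (P2) counts only guards, and holds in every $G_s$ with $f_j\notin Z_s$.

To meet the conditions, start with all multiplicities in (G4) equal to one. If $w$ is in a non-spare block, doubling the guard of $D_1\cup\{w\}$ changes the parity of each count concerning $w$, and affects no other non-spare vertex. A block occurs in at most one instance of (P2) or (P3). So we can adjust $w_1$ first, and then adjust $w_2,w_3,w_4$ to obtain (P1). If $w\in D_a$, doubling the guard of $D_{a+1}\cup\{w\}$, with indices modulo three, changes $\mu(w)$ and affects all of $D_{a+1}$ equally. This gives (P1) in the spare blocks too.

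We record two facts about $G_s(p)$.
\begin{itemize}
\item[(F1)] A black vertex misses none, one or all of the vertices of an intact block, unless it is one of that block's (G1) guards, which miss two. Hence the vertices of intact blocks are plain. Each remains plain when a black vertex that misses it is played.
\item[(F2)] Let $(X,B)$ be a protected pair such that $X$ is a vertex of $G_s$. Then every black vertex missing $X$, other than the three (G2) guards of this pair, misses all of $B$. So, among the vertices that miss $X$, exactly one more misses $w_2$ than misses $w_1$.
\end{itemize}
Fact (F1) is read off from the construction. For (F2), if $X=\{f_j\}$, the other vertices missing $X$ are stars and switches, and these miss $C_j$. If $X=Z_s$, they are stars and the (G2) guards of proper descendants $t$ of $s$, for which $J_s\subseteq Z_t$.

\paragraph{Losing moves.}
We claim that each of the following moves from $G_s(p)$ leaves a position in $\Nclass$, whatever $p$ is.
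\begin{enumerate}
\item \emph{A vertex $w_j$ of an intact block.} The (G1) guards that missed $w_j$ become finishers at $w_{j-1}$ and $w_{j+1}$. The newly merged black vertex is adjacent to every white vertex, by (G0). Each of $w_{j\pm1}$ is adjacent to it and to a finisher at the other, and has no pendant neighbor, so both are plain. The vertices that now miss $w_{j\pm1}$ are those that missed both it and $w_j$. By (G1) and (F1), the two counts differ by one. Apply Lemma~\ref{lem:end}(b).

\item \emph{A vertex $X$ of $G_s$ belonging to a protected pair $(X,B)$.} The (G2) guards of this pair become finishers at $w_1,w_2\in B$. These vertices are plain as in case 1, and their values of $\mu$ differ by one by (F2).

\item \emph{A guard that misses no white vertex of $G_s$.} This leaves $K_{1,j}$ with $j\ge1$.

\item \emph{A guard that misses consecutive vertices $w_j,w_{j+1}$ of an intact block.} Every guard is adjacent to the whole of some spare block $D$, and to a white vertex outside $D$. So after this move the (G4) guards of $D\cup\{w_j\}$ and $D\cup\{w_{j+1}\}$ are finishers at $w_j$ and $w_{j+1}$. Both values of $\mu$ have dropped by one. Apply (F1), (P1) and Lemma~\ref{lem:end}(b).

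\item \emph{A \textup{(G2)} guard of $X\cup\{w\}$, where $X$ is a vertex of $G_s$.} Three white vertices remain: $X$, $w$ and a merged vertex $R$. They have a common neighbor by (G0). Every remaining guard is adjacent to $R$ through a spare block, and every remaining switch through its block $I_t$. The finishers at $w$ are therefore the switches and guards that are adjacent to $X$ and miss $w$. There are some, by (G4). Their number is even for $w=w_1$ by (P2), and hence also for $w=w_2$ by (P1) and (F2). Apply Lemma~\ref{lem:end}(c).

\item \emph{The switch of a node $t$ that is not a child of $s$, when $s$ is ordinary.} This merges the intact block $I_t$ into the hub and leaves $J_s$ intact. The (G2) guards of $(Z_s,J_s)$ are now adjacent to the hub, so they are finishers at $w_1,w_2\in J_s$. Apply (F1), (P1) and Lemma~\ref{lem:end}(b).
\end{enumerate}

Cases 1 and 2 cover every white vertex except the hub when $s$ is a test. Cases 3--5 cover every guard except the (G3) guard of $s$ itself:
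\begin{itemize}
\item Guards (G0) and (G1) fall under case 3 or 4.
\item Guards (G4), and the (G3) guards of tests other than $s$, fall under case 4.
\item A (G2) guard for $f_j$ falls under case 3 if $f_j\in Z_s$, and under case 5 otherwise.
\item A (G2) guard for $Z_t$ falls under case 5 if $t=s$. If $t$ is a proper ancestor of $s$, the guard is adjacent to the hub through $I_s$ and falls under case 3. Otherwise $I_t$ is intact, and it falls under case 4.
\end{itemize}

\paragraph{The outcome.}
We show that $G_s(p)\in\Pclass$ exactly when $p\in P(s)$, working up from the leaves.

Let $s$ be a test $(i,\delta,\varepsilon)$. Its (G3) guard is a finisher at $w_1\in J_s$. Every star misses $w_1$, so by (P3) this finisher wins exactly when $|p|\equiv\varepsilon$. Suppose that $|p|\not\equiv\varepsilon$. Since $s$ is a leaf, every switch also misses $w_1$. Playing a star or a switch thus lowers $\mu(w_1)$ by one and lets the opponent win with the finisher.

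The only move still to consider is the hub. It is adjacent to every switch and guard, through $o$ or $I_s$, and to all stars but those of $f_i$. Playing it leaves an edge with $p_i$ pendants at the end $f_i$. The pendants at the other end are the vertices of the intact blocks, together with $f_0$ if $\delta=1$. Their number is positive and congruent to $\delta$. By Lemma~\ref{lem:end}(a), this move wins exactly when $p\in U_{i,\delta}$. So the $\Pclass$-positions form $P(s)$.

Now let $s$ be ordinary. The only options not shown to be in $\Nclass$ are the positions $G_s(p-e_i)$ and the positions $G_t(p)$ for children $t$ of $s$. By induction the $\Pclass$-positions form $K(\bigcup_t P(t))=P(s)$. Taking $s$ to be the root completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:automaton}}\label{app:circuit}

\paragraph{The circuit.}
Each cell $a\in H$ has an OR gate for every state. Each cell $a\in H\setminus\{0\}$ also has an AND gate for every triple $(q_1,q_2,q_3)$ in which $q_i=\#$ whenever $a-u_i\notin H$. The inputs of this AND gate are the OR gates $q_i$ of those cells $a-u_i$ that lie in $H$. It is itself an input of the OR gate $\varphi(q_1,q_2,q_3)$ of $a$. Cell $0$ has one specially labelled AND gate with no inputs, which is an input of its OR gate $q_0$.

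An empty AND is true and an empty OR is false. By induction on $|a|$, the OR gate $q$ of $a$ is true exactly when $\sigma(a)=q$.

A \emph{wire} leads from a gate to one of its inputs, and belongs to the cell of the former. The \emph{type} of a gate is its label together with its cell modulo $6$. The type of a wire is the pair of types of its ends. At most $648|Q|^3$ gate types and $1080|Q|^3$ wire types occur. Since $M\ge3000|Q|^3$, we can make the following choices.
\begin{itemize}
\item Gate types get distinct even \emph{heights} $h\in[2M,3M)$, with all OR types higher than all AND types.
\item Wire types get \emph{offsets} $\xi\in[2,M-2]$ that differ pairwise by at least two. Wires leaving OR gates have even offsets, wires leaving AND gates have odd offsets, and all the even offsets exceed all the odd ones.
\end{itemize}

\paragraph{The drawing.}
Draw a gate of height $h$ in cell $a$ as the \emph{rail} consisting of the points $Ma+(s,h,h)$. Here $0\le s\le3M$ for an OR gate and $1\le s\le 3M$ for an AND gate.

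Consider a wire of offset $\xi$ from this gate to a gate of height $h'$ in cell $a'$. Draw it from $Ma+(\xi,h,h)$, first lowering $y$ to $Ma'_2+h'$ and then lowering $z$ to $Ma'_3+h'$. Both legs have positive even length: either $a'=a$ and $h'<h$, or $a'=a-u_i$ and $|h-h'|<M$. The wire ends on the rail of its target at $s=\xi+M(a_1-a'_1)<3M$. By our choice of offsets, this is above the start of every wire leaving that rail.

Let $A$ be the union of all rails and wires, which we call \emph{pieces}. Every piece of cell $a$ lies in $Ma+[0,3M]^3$. Its position relative to $Ma$ depends only on its type, because $0,u_1,u_2,u_3$ are distinct modulo $6$. The cells having a piece of a given type form a Boolean combination of $\{0\}$, the sets $H+u_i$, and residue classes of $H$ modulo $6$. Hence $A$ is constructible by Lemmas~\ref{lem:cone} and~\ref{lem:basic}(b).

Say that two pieces \emph{touch} if they contain equal or adjacent points. Their cells then differ by at most $3$ in each coordinate, so distinct pieces of one type never touch. Rails of different types have distinct even $y$-coordinates, and wires of different types have $x$-coordinates at least two apart. These do not touch either.

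Finally, suppose that a wire from $g$ to $g'$ touches the rail of a gate $g''$. If its first leg does so, then the rails of $g$ and $g''$ have even $z$-coordinates differing by at most one. So the two gates have the same type, and $g''=g$. If its second leg does so, the $y$-coordinates show that $g'$ and $g''$ have the same type. Their cells differ by at most $5$ in each coordinate, so $g''=g'$. In either case the leg is perpendicular to the rail and ends on it. Thus pieces touch only at the intended junctions.

\paragraph{The game on $A$.}
A token confined to $A$ moves down a rail. At the start of a wire it may turn, and it must then follow that wire to the next rail. Call $p\in A$ \emph{true} if $|p|$ is even and $p\notin K(A^c)$, or if $|p|$ is odd and $p\in K(A^c)$. Then an even point is true exactly when some option is true, and an odd point is true exactly when all its options are true. In particular, a point with one option has the truth value of that option.

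On a rail, $|p|$ has the parity of $s$. So the branch points and bottom of an OR rail are even, and those of an AND rail are odd. By induction through the circuit, each point of a rail above all its branch points has the truth value of its gate.

It follows that the top $Ma+(3M,h,h)$ of the rail of the OR gate $q$ lies outside $K(A^c)$ exactly when $\sigma(a)=q$. For each residue of $a$ modulo $6$, take the set of these tops, remove $K(A^c)$, and translate by $(0,3M-h,3M-h)$. The union of these constructible sets is the set in the lemma. \qed

\end{document}
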